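\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ec}{\mathcal{E}_{\mathrm c}}
\newcommand{\Ef}{\mathcal{E}_{\mathrm f}}
\newcommand{\K}{\mathcal{K}}

\title{\Large The Minimax $L_\infty$-Rate for Graphical Point Process Attribution Models without Irrepresentability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphical point process model for multi-touch attribution, conversion credit is computed from the Granger causality coefficients among $p$ event types. Tao et al.\ (2023) estimate these coefficients from $n$ customer paths at the $L_\infty$-rate $\sqrt{\log p/n}$, assuming irrepresentability and almost surely bounded inputs. We determine the best possible rate without these two conditions. We assume instead that paths are i.i.d., that firm-initiated touches are served by Poisson processes, that each type receives a bounded total excitation, and that the at most $s$ parents of the target type are not rare. If the kernels are known and bounded, those entering the target jump at the origin, and $\log^3p\lesssim n$, then a polynomial-time estimator selects no false edge and has error of order
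\[
\sqrt{\frac{\log p}{n}}\Big(1+\frac{\bar s\log \bar s}{\log p}\Big)^{1/3},\qquad \bar s=\min\Big\{s,\sqrt{\frac n{\log p}}\Big\},
\]
at any fixed confidence level. We prove a matching lower bound, in the worst case over such networks and kernels, when $\bar s\le p^{1/3}$. In this range the rate $\sqrt{\log p/n}$ is therefore attainable exactly when $\bar s\log \bar s\lesssim\log p$. Both bounds extend to kernels that vanish at the origin to a given polynomial order.
\end{abstract}

\section{Introduction}

A touchpoint can lead to a purchase directly, or it can lead to other touchpoints that do. An attribution model has to tell these two routes apart. \citet{tao} proposed a graphical point process model for this purpose. Each edge of a Granger causality graph carries a nonnegative coefficient, and the direct and total removal effects of any set of touchpoints are functions of these coefficients.

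Their main statistical result (Theorem 3) concerns an $L_1$-regularized least-squares estimator. With high probability it selects no false edge and has $L_\infty$-error $O(\xi^{-1}\kappa\sqrt{\log p/n})$. Here $\kappa$ is a norm of the inverse Gram matrix of the active inputs, and $\xi$ is the margin in an irrepresentability condition. The inputs are also assumed to be almost surely bounded.

Both conditions are restrictive. The model generates unbounded event counts, so for the standard kernels the boundedness condition fails whenever the target has a positive baseline intensity. Irrepresentability limits the correlation between parents and non-parents, and spillover between channels creates such correlation. Consider a display impression that excites a large number of different click types. We call such a type a hub. Together the clicks form a slightly delayed copy of the impression, and a direct effect of the impression is hard to distinguish from many weak effects of the clicks. This paper finds the exact statistical cost of that ambiguity.

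\subsection{Related Literature}

The relevant work falls into three groups.

\begin{itemize}
\item \emph{Regularized estimators.} \citet{hansen}, \citet{bacry20} and \citet{caizg} study penalized least squares for multivariate point processes. Apart from \citet{tao}, the closest result is that of \citet{denis}, who also observe many independent short paths. They allow unbounded inputs and prove support recovery with $L_\infty$-error of order $\sqrt s\log^4(np^2)/\sqrt n$. They assume mutual incoherence, a minimum eigenvalue and a minimum signal.

\item \emph{Graph recovery under conditions on the network itself.} \citet{chen} use the nonnegativity of excitation to screen edges. \citet{mossel} use the jump of the intensity just after an event to recover bounded-degree dependency graphs from a polylogarithmic observation time. \citet{linker} show that time of order $\log p$ is necessary and sufficient for stationary networks with exponential kernels, fixed in-degree and weak interactions. The last two results hold the degree and the smallest edge weight fixed. They do not give the optimal error as a function of the degree.

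\item \emph{Inference in sparse regression.} Correcting a pilot estimate with a nearly orthogonal weight is due to \citet{zhang} and \citet{javanmard}. \citet{wang} develop a related score method for point processes. Screening on one part of the sample and refitting on another follows \citet{wasserman}. Hiding many small coefficients on a random support is a standard device in lower bounds, used for a single coefficient by \citet{caiguo}. We use all of these ideas.
\end{itemize}

\subsection{Our Approach}

We describe the method for kernels that jump at the origin. Immediately after a customer's first touch of type $k$, its direct effect is present at full strength, while its indirect effects have had little time to develop. Suppose that a pilot estimate has $L_1$-error $B$. Correcting it on a window of length $h$ after that touch leaves a bias of order $Bh$ and a standard deviation of order $(nh)^{-1/2}$. We show that a pilot with $B\lesssim\bar s\sqrt{\log p/n}$ is available under our assumptions.

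Applying this correction to all $p$ coefficients would multiply the noise by $\sqrt{\log p}$, which is not optimal. Because excitation is nonnegative and each type receives a bounded amount of it, only a few types can have a large indirect influence on the parents of the target. We turn this fact into a screening step based on linear programs. It leaves $O(\bar s^2)$ candidates, so the factor becomes $\sqrt{\log \bar s}$. The lower bound shows that this factor is necessary.

\subsection{Our Contributions}

Firstly, Theorem~\ref{thm:upper} gives edge selection and an $L_\infty$-error bound with no condition on the Gram matrix, no bound on the inputs and no stability condition. For kernels that jump at the origin and $\log^3p\lesssim n$, the rate at fixed confidence is $\sqrt{\log p/n}$ as long as $s\log s\lesssim\log p$. It never exceeds the order $s^{1/3}\sqrt{\log p/n}$. Without any sparsity it is $(\log n/n)^{1/3}$, which does not depend on $p$.

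Secondly, Theorem~\ref{thm:lower} shows that the rate is minimax optimal over our model class when $\bar s\le p^{1/3}$, including all logarithmic factors.

Thirdly, Corollary~\ref{cor} bounds the error of both removal effects simultaneously over all paths and removal sets, under a minimum-signal condition.

Our assumptions are not a subset of those of \citet{tao}. We take the paths to be identically distributed, with covariates describing the differences between customers. We also require randomized firm-initiated touches, bounded incoming excitation, and a common order of onset for the kernels that enter the target. Some restriction on the firm is unavoidable once the Gram matrix is unrestricted, because two types that are always served together cannot be distinguished.

Section 2 recalls the model. Section 3 presents the estimator and states the results, and Section 4 concludes. All proofs are in the supplementary materials at the end of the paper.

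\section{Graphical Point Process Model}

\subsection{Event Types and Intensities}

The event types $\mathcal E=\{1,\dots,p\}$ consist of customer-initiated types $\Ec=\{1,\dots,q\}$ and firm-initiated types $\Ef=\{q+1,\dots,p\}$. Type $1$ is conversion. A path $D$ is a vector of counting processes $(N_1,\dots,N_p)$ on $[0,T]$, started with an empty history.

Each path comes with an observed covariate $Z$, which determines $T$ and known serving profiles $\nu_k(t)\ge0$ for $k\in\Ef$. Given $Z$, the firm-initiated types are independent Poisson processes with intensities $\lambda_k(t)=\mu_k\nu_k(t)$. The factors $\mu_k\ge0$ may be unknown. Given $Z$ and these processes, the customer-initiated types have the conditional intensities of \citet{tao},
\begin{equation}\label{model}
\lambda_k(t)=\mu_k+\sum_{l=1}^p\alpha_{lk}\int_0^t\psi_{lk}(t-u)\,dN_l(u),\qquad k\in\Ec .
\end{equation}
All $\mu_k$ and $\alpha_{lk}$ are nonnegative and unknown. The kernels $\psi_{lk}$ are known probability densities that vanish on $(-\infty,0]$. Type $l$ is a \emph{parent} of $k$ if $\alpha_{lk}>0$. We put $\alpha_{lk}\psi_{lk}=0$ for $k\in\Ef$.

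Every intensity can be written as $\lambda_k(t)=\beta_k^\top X^{(k)}(t)$ with an observed input vector indexed by $0,\dots,p$. For $k\in\Ec$ we take
\[
\beta_k=(\mu_k,\alpha_{1k},\dots,\alpha_{pk})^\top,\qquad X_0^{(k)}=1,\qquad X_l^{(k)}(t)=\int_0^t\psi_{lk}(t-u)\,dN_l(u).
\]
For $k\in\Ef$ we take $\beta_k=(\mu_k,0,\dots,0)^\top$ and $X^{(k)}=(\nu_k,0,\dots,0)^\top$.

Estimation proceeds node by node. We fix a target $e\in\Ec$ and write $\theta=\beta_e$ and $X=X^{(e)}$. Let $S\subseteq\mathcal E$ be the set of parents of $e$. Let $\tau_k$ be the time of the first type-$k$ event, with $\tau_k=\infty$ if there is none and $\tau_0=0$. Put $\pi_k=\Pp(\tau_k\le T-1)$.

\subsection{Removal Effects}

Let $D=\{(t_i,e_i)\}_i$ have a conversion at $t_{i^\star}$, and let $R$ be a set of earlier events. We write $\lambda_k(t\mid D)$ for \eqref{model} evaluated on $D$. We consider only paths on which every customer-initiated event has positive intensity, which holds almost surely.

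\citet{tao} define the \emph{direct removal effect} as
\[
\mathrm{att}^{\rm(direct)}(R\mid D)=1-\frac{\lambda_1(t_{i^\star}\mid D\setminus R)}{\lambda_1(t_{i^\star}\mid D)}.
\]
For the \emph{total removal effect}, start from $R^\diamond=R$ and visit the other customer-initiated events before $t_{i^\star}$ in time order. Add event $i$ to $R^\diamond$ with probability $1-\lambda_{e_i}(t_i\mid D\setminus R^\diamond)/\lambda_{e_i}(t_i\mid D)$. Then $\mathrm{att}^{\rm(total)}(R\mid D)$ is the expectation of $\mathrm{att}^{\rm(direct)}(R^\diamond\mid D)$ over this thinning.

\section{Estimation}

The estimator uses a bound $s\in\{1,\dots,p\}$ on the number of parents, a level $\delta\in(0,1/2]$, and the constants $L\ge1$ and $r\ge0$ of Assumptions~\ref{a1}--\ref{a3} below. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $(L,r)$. Define
\[
x=\log\frac p\delta,\qquad \eps=\sqrt{\frac xn},\qquad \bar s=\min\{s,\eps^{-1}\},\qquad y=\log\frac{\bar s}\delta,
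\]
and
\begin{equation}\label{rate}
h=\Big(\frac{y}{x\bar s^2}\Big)^{\frac1{2r+3}},\qquad
\rho_\delta=\eps\Big(1+\frac{\bar s^{\,2r+1}y}{x}\Big)^{\frac1{2r+3}} .
\end{equation}
Note that $\rho_\delta$ lies between $\max\{\eps,\bar s\eps h\}$ and twice this number.

\subsection{Model Learning}

Split the $n$ paths into two halves, and let $\Pp_1$ and $\Pp_2$ denote averages over them. Integrals without limits are over $[0,T]$. Let $\mathcal B=\{\beta\in\mathbb R_{\ge0}^{p+1}:\|\beta\|_1\le L\}$. For $0\le k\le p$, $w\in(0,1]$ and $\beta\in\mathcal B$, define the predictable weight
\begin{equation}\label{weight}
W_{k,w,\beta}(t)=\one\{\tau_k<t\le\tau_k+w\}-\int_{(t-w)_+}^t\one\{u\le\tau_k\}\,\beta^\top X^{(k)}(u)\,du .
\end{equation}
The integral is zero for $k=0$. The weight marks a window of length $w$ after the first type-$k$ event and subtracts a candidate compensator. Put
\[
\Gamma_{kl}(w,\beta)=\E\int W_{k,w,\beta}X_l\,dt,\qquad
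\Gamma^{(i)}_{kl}(w,\beta)=\Pp_i\int W_{k,w,\beta}X_l\,dt\quad(i=1,2).
\]
These quantities are affine in $\beta$. The estimator has three steps, whose constants are fixed in the proofs.

\paragraph{Step 1: Pilot.} Let $V=\Pp_1\int XX^\top dt$ and $b=\Pp_1\int X\,dN_e$. If $s\eps\le c_1$, compute the estimator of \citet{tao},
\[
\tilde\theta\in\arg\min_{\vartheta\in\mathbb R^{p+1}_{\ge0}}\ \frac12\vartheta^\top V\vartheta-b^\top\vartheta+\gamma\sum_{l=1}^p\vartheta_l,\qquad\gamma=C_0\eps .
\]
Otherwise set $\tilde\theta=0$. In both cases put $\underline\theta_l=(\tilde\theta_l-C_1\bar s\eps)_+$ for $0\le l\le p$.

\paragraph{Step 2: Screening.} Let $\K_0=\{k\ge1:\Pp_1\one\{\tau_k\le T-1\}\ge1/(2L)\}$. For $k\in\K_0$, let $\sigma_k$ be the value of the linear program
\begin{equation}\label{lp}
\begin{aligned}
&\min_{\beta\in\mathcal B}\ \Pp_1\int W_{k,1,\beta}\,\big(dN_e-\underline\theta^\top X\,dt\big)\\
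&\text{subject to }\ \Gamma^{(1)}_{kk}(1,\beta)\ge c_2,\quad \min_{0\le l\le p}\Gamma^{(1)}_{kl}(1,\beta)\ge-C_2\eps .
\end{aligned}
\end{equation}
Keep the candidates
\[
\K=\{0\}\cup\{k:\underline\theta_k>0\}\cup\{k\in\K_0:\sigma_k\ge2(L+1)C_2\eps\}.
\]

\paragraph{Step 3: Local refitting.} For $k\in\K$, let $\hat\beta_k$ be the point of smallest Euclidean norm in $\mathcal B$ that satisfies
\begin{equation}\label{feas}
\Gamma^{(1)}_{kk}(h,\beta)\ge c_2h^{r+1},\qquad\max_{l\ne k}|\Gamma^{(1)}_{kl}(h,\beta)|\le C_3h^{r+2}.
\end{equation}
Using the second half of the sample, set
\[
\check\theta_k=\tilde\theta_k+\frac{\Pp_2\int W_{k,h,\hat\beta_k}\,(dN_e-\tilde\theta^\top X\,dt)}{\Gamma^{(2)}_{kk}(h,\hat\beta_k)},\qquad
\hat\theta_k=(\check\theta_k-C_4\bar s\eps h)_+ .
\]
For $k\notin\K$ set $\hat\theta_k=0$. If a constraint set is empty or a denominator vanishes, return $\hat\theta=0$.

\medskip
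Once the integrals are computed, the procedure consists of $O(p)$ linear or convex quadratic programs in $p+1$ variables. It does not require $\hat\beta_k$ to be close to $\beta_k$. Nodes other than the target may therefore have any number of parents.

\subsection{Finite-Sample Properties}

\begin{assumption}[I.I.D.]\label{a1}
The pairs $(Z_j,D_j)$, $j=1,\dots,n$, are i.i.d.\ and follow the model of Section 2.1, with $1\le T\le L$.
\end{assumption}

\begin{assumption}[Bounded excitation]\label{a2}
All kernels and serving profiles are bounded by $L$, and $\|\beta_k\|_1\le L$ for every $k\in\mathcal E$.
\end{assumption}

This bounds the excitation that a type receives. The excitation that it sends is unrestricted, so hubs are allowed. Cycles, supercritical networks and zero baselines are also allowed.

\begin{assumption}[Onset and exposure]\label{a3}
For all $k\in\mathcal E$ and $0<t\le1$, we have $t^r/L\le\psi_{ke}(t)\le Lt^r$. Every $k\in S$ has $\pi_k\ge1/L$.
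\end{assumption}

In a suitable time unit, the uniform, exponential and half-normal kernels suggested by \citet{tao} satisfy the first condition with $r=0$. Gamma and Weibull kernels of shape $r+1$ satisfy it for general $r$. Types that are not parents may be arbitrarily rare.

The inputs are unbounded under these assumptions whenever $\mu_e>0$. Indeed, $X_e(1/2)\ge4^{-r}L^{-1}N_e(1/4)$, and $N_e(1/4)$ dominates a Poisson variable with mean $\mu_e/4$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and $|S|\le s$. The constants in Steps 1--3 can be chosen so that, if $n\ge C\log^{2r+3}(p/\delta)$, then with probability at least $1-\delta$:
\begin{itemize}
\item (Edge selection) $0\le\hat\theta_k\le\theta_k$ for $k=0,\dots,p$. In particular, no false edge is selected.
\item ($L_\infty$-error) $\|\hat\theta-\theta\|_\infty\le C\rho_\delta$. In particular, every edge with $\alpha_{ke}>C\rho_\delta$ is selected.
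\end{itemize}
\end{theorem}

For bounded $s$ and $\delta=p^{-\zeta}$ with $\zeta$ fixed, this gives the rate $\sqrt{\log p/n}$ with polynomially small failure probability, as in Theorem 3(ii) of \citet{tao}. For $r=0$ and fixed $\delta$ there are three regimes:
\[
\rho_\delta\asymp
\begin{cases}
\sqrt{\log p/n}, & s\log s\le\log p,\\[2pt]
(s\log s)^{1/3}(\log p)^{1/6}/\sqrt n, & s\log s>\log p\ \text{ and }\ s\le\sqrt{n/\log p},\\[2pt]
(\log n/n)^{1/3}, & s>\sqrt{n/\log p}.
\end{cases}
\]

Next we show that $\rho_\delta$ is optimal for fixed $\delta$, in which case $\rho_\delta\asymp\rho_{1/2}$. Let $\mathcal P(s)$ be the class of all models with $p$ types that satisfy Assumptions~\ref{a1}--\ref{a3} for $e=1$ and have $|S|\le s$.

\begin{theorem}\label{thm:lower}
Let $L$ exceed a constant that depends only on $r$, and define $\bar s$ with $\delta=1/2$. Suppose that $p\ge5$, $n\ge\log^{2r+3}(2p)$ and $\bar s\le p^{1/3}$. The following statements hold even for procedures that know the whole model except $\theta$.
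\begin{itemize}
\item (Edge selection) For every selection rule there is a model in $\mathcal P(s)$ under which, with probability at least $1/4$, the rule selects a false edge or misses an edge with $\alpha_{k1}\ge c\rho_{1/2}$.
\item ($L_\infty$-error) $\inf_{\hat\theta}\sup_{\mathcal P(s)}\Pp\big(\|\hat\theta-\theta\|_\infty\ge c\rho_{1/2}\big)\ge1/4$.
\end{itemize}
\end{theorem}

In the range covered by both theorems, the minimax rate is $\sqrt{\log p/n}$ if and only if $\bar s^{\,2r+1}\log\bar s=O(\log p)$. The supremum in Theorem~\ref{thm:lower} includes the kernels, and the least favorable ones depend on $(n,p,s)$. We do not claim the same lower bound for one fixed kernel.

Finally we turn to the attribution scores. Let $\theta_{\min}$ be the smallest nonzero entry of $\beta_1,\dots,\beta_q$. Consider time-ordered sequences of events of $D$ that end at the conversion and in which each type is a parent of the next. Let $\mathrm{depth}(D)$ be the largest number of customer-initiated events in such a sequence.

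\begin{corollary}\label{cor}
Suppose that the conditions of Theorem~\ref{thm:upper} hold for every $e\in\Ec$ at level $\delta/q$, and that $\eta:=C\rho_{\delta/q}/\theta_{\min}<1$. With probability at least $1-\delta$ the graph is recovered exactly, and the plug-in scores satisfy
\begin{align*}
\big|\widehat{\mathrm{att}}^{\rm(direct)}(R\mid D)-\mathrm{att}^{\rm(direct)}(R\mid D)\big|&\le\eta,\\
\big|\widehat{\mathrm{att}}^{\rm(total)}(R\mid D)-\mathrm{att}^{\rm(total)}(R\mid D)\big|&\le\eta\,\mathrm{depth}(D)
\end{align*}
simultaneously for all paths $D$, all conversions on them and all removal sets $R$.
\end{corollary}

For an acyclic graph, $\mathrm{depth}(D)$ is at most the number of nodes on the longest directed path, so neither bound depends on $D$ or $R$. Theorems 4 and 5 of \citet{tao} need no minimum signal, but their bounds depend on both.

\section{Conclusion}

We have determined the minimax $L_\infty$-rate for the graphical point process model under Assumptions~\ref{a1}--\ref{a3}, for $\log^{2r+3}p\lesssim n$ and $\bar s\le p^{1/3}$. Dropping irrepresentability costs nothing in the rate until $\bar s^{\,2r+1}\log\bar s$ reaches $\log p$. Beyond that point, hubs make the problem harder by the factor in \eqref{rate}. Our tuning uses $s$, $L$ and $r$, and we have not optimized the constants. Deterministic serving schedules, rare parents and unknown kernels are not covered.

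\appendix
\section*{Supplementary Materials}

\section{Preliminary Lemmas}

In Sections A and B, Assumptions~\ref{a1}--\ref{a3} are in force and $n\ge x^3$. We use the filtration generated by $Z$ and the history of the path, and we write $M_k(t)=N_k(t)-\int_0^t\lambda_k\,du$. A variable $Y$ is called \emph{sub-exponential} if $\E\exp(|Y|/C)\le2$. By convexity, this property is preserved by linear combinations whose coefficients have bounded $L_1$-norm.

\begin{lemma}\label{l:mom}
The variables $N_l(T)$, $\sup_tX_l^{(k)}(t)$ and $\sup_t\lambda_k(t)$ are sub-exponential, uniformly in $k$ and $l$.
\end{lemma}

\begin{proof}
We use the cluster representation of \citet{oakes}. Given $Z$, roots of each type arrive as independent Poisson processes with rates at most $L^2$. A type-$k$ event at time $u$ has type-$k'$ children at rate $\alpha_{kk'}\psi_{kk'}(\cdot-u)$.

Fix $l$ and put $a=\exp(-2L^3)$. Consider a cluster with a type-$k$ root at time $0$. Let $Y_{k,g}(t)$ count its type-$l$ events in $[0,t]$ among the first $g$ generations, and put $f_{k,g}=\E\exp(aY_{k,g})-1$. Then $f_{k,0}=0$ and
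\[
1+f_{k,g+1}(t)=\exp\Big(a\one\{k=l\}+\sum_{k'}\alpha_{kk'}\int_0^t\psi_{kk'}(u)f_{k',g}(t-u)\,du\Big).
\]
We claim that $F_g(t):=\sum_kf_{k,g}(t)\le2a\exp(2L^2t)$ on $[0,L]$. If this holds for $g$, then the exponents above, summed over $k$, are at most
\[
a+L^2\int_0^tF_g(u)\,du\le a\exp(2L^2t)\le1 .
\]
Since $\exp(z)-1\le2z$ on $[0,1]$, the claim holds for $g+1$.

Letting $g\to\infty$ and applying the exponential formula to the roots gives $\E\exp(aN_l(T))\le\exp(2L^3)$. By Jensen's inequality, $N_l(T)$ is sub-exponential. The other statements follow from $X_l^{(k)}\le LN_l(T)$ for $l\ge1$, $X_0^{(k)}\le L$ and $\|\beta_k\|_1\le L$.
\end{proof}

In particular, the $M_k$ are square-integrable martingales. They are orthogonal because they have no common jumps. The next lemma is the usual resolvent representation \citep[see][]{bacry13}, together with a bound at short lags.

\begin{lemma}\label{l:resp}
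There are deterministic functions $H_{kl}=\one\{k=l\}\psi_{le}+\Xi_{kl}$, $k,l\in\mathcal E$, with $\Xi_{kl}\ge0$, such that
\[
X_l(t)=\E[X_l(t)\mid Z]+\sum_{k=1}^p\int_0^tH_{kl}(t-u)\,dM_k(u)
\]
and $\sum_{k=1}^p\Xi_{kl}(t)\le Ct^{r+1}$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
Let $\Phi(t)=(\alpha_{kl}\psi_{kl}(t))_{k,l\in\mathcal E}$. Its column sums are at most $L^2$. The column sums of the convolution power $\Phi^{*g}(t)$ are therefore at most $L^{2g}t^{g-1}/(g-1)!$, and those of $\Psi=\sum_{g\ge1}\Phi^{*g}$ are at most $L^2\exp(L^2t)$.

Let $\lambda^0$ be the $Z$-measurable row vector of root rates. The row vector of intensities is pathwise bounded and satisfies $\lambda=\lambda^0+dM*\Phi+\lambda*\Phi$. Iteration gives $\lambda=\lambda^0+\lambda^0*\Psi+dM*\Psi$. Substituting this in $X_l=dM_l*\psi_{le}+\lambda_l*\psi_{le}$ yields the representation with $\Xi_{kl}=\Psi_{kl}*\psi_{le}$. The last bound follows from $\psi_{le}(t)\le Lt^r$.
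\end{proof}

\begin{lemma}\label{l:cross}
Write $\Gamma^*_{kl}(w)=\Gamma_{kl}(w,\beta_k)$, with $\beta_0=0$. There are constants $c_2$ and $C_3$ such that, for $0\le k,l\le p$ and $0<w\le1$,
\[
0\le\Gamma^*_{kl}(w)\le C,\qquad\sum_{k:\,k\ne l}\Gamma^*_{kl}(w)\le\tfrac12C_3w^{r+2},
\]
and $\Gamma^*_{kk}(w)\ge2c_2w^{r+1}$ whenever $\pi_k\ge1/(4L)$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $W_{k,w,\beta_k}(t)=\int_{[(t-w)_+,t)}\one\{u\le\tau_k\}\,dM_k(u)$. Hence $\Gamma^*_{k0}(w)=0$. For $l\ge1$, Lemma~\ref{l:resp} and the isometry for orthogonal martingales give
\begin{align*}
\E[W_{k,w,\beta_k}(t)X_l(t)\mid Z]
&=\E\Big[\int_{(t-w)_+}^t\one\{u\le\tau_k\}H_{kl}(t-u)\lambda_k(u)\,du\Bigm|Z\Big]\\
&=\E\big[\one\{\tau_k<t\le\tau_k+w\}H_{kl}(t-\tau_k)\mid Z\big].
\end{align*}
Integrating over $t$, we obtain
\[
\Gamma^*_{kl}(w)=\E\int_0^{\min\{w,(T-\tau_k)_+\}}H_{kl}(t)\,dt .
\]
This lies between $\pi_k\int_0^wH_{kl}$ and $\int_0^wH_{kl}$. For $k=0$ we have $\Gamma^*_{00}(w)=w\ge w^{r+1}$. Also $\Gamma^*_{0l}(w)=\int_0^w\E X_l(t)\,dt\le Cw^{r+2}$ for $l\ge1$, because $\E\lambda_l(u)\le C$. All claims now follow from Lemma~\ref{l:resp} and Assumption~\ref{a3}.
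\end{proof}

We use the following inequality of \citet{gotze} (Theorem 1.4 of the March 2019 arXiv version, applied to a linear form). If $\xi_1,\dots,\xi_n$ are i.i.d.\ and $\E\exp(|\xi_1/K|^{1/2})\le2$, then for $z\ge1$ and an absolute constant $C$,
\begin{equation}\label{gss}
\Pp\Big(\Big|\frac1n\sum_{j=1}^n\xi_j-\E\xi_1\Big|>CK\Big(\sqrt{\frac zn}+\frac{z^2}n\Big)\Big)\le2\exp(-z).
\end{equation}
It applies with $K=C$ to any variable dominated by a product of two sub-exponential variables.

\begin{lemma}\label{l:conc}
Let $G=\E V$. There is a constant $C_2$ such that, with probability at least $1-\delta/2$, the following hold for all $k,l$, all $\beta\in\mathcal B$, $w\in\{h,1\}$ and $i\in\{1,2\}$:
\begin{gather*}
|\Gamma^{(i)}_{kl}(w,\beta)-\Gamma_{kl}(w,\beta)|\le C_2w\eps,\qquad
\Big|\Pp_1\int W_{k,1,\beta}\,dM_e\Big|\le C_2\eps,\\
|V_{kl}-G_{kl}|\le C_2\eps,\qquad\|b-V\theta\|_\infty\le C_2\eps,\\
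|\Pp_1\one\{\tau_k\le T-1\}-\pi_k|\le C_2\eps,\qquad \Pp_2\sup_t\lambda_e(t)\le C_2 .
\end{gather*}
\end{lemma}

\begin{proof}
The expressions that involve $\beta$ are affine in it, and $\|\beta\|_1\le L$. It suffices to control their coefficients, which leaves $O(p^3)$ averages in total. Note that $b-V\theta=\Pp_1\int X\,dM_e$, that integrals against $dM_e$ are centered, and that the total variation $N_e(T)+\int\lambda_e\,dt$ of $M_e$ is sub-exponential.

By Lemma~\ref{l:mom}, every summand is dominated by a product of two sub-exponential variables. For the coefficients of $\Gamma^{(i)}_{kl}(w,\cdot)$ there is an additional factor $w$, because both terms of \eqref{weight} involve a window of length at most $w$. Apply \eqref{gss} with $z=Cx$, use $x^2/n\le\eps$, and take a union bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We work on the event of Lemma~\ref{l:conc}. Since $\log2\le y\le x$ and $1\le\bar s\le1/\eps$, we have
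\begin{equation}\label{hrange}
\frac1{2n}\le\frac yn\le h^{2r+3}\le1 .
\end{equation}
It follows that $\eps/h^{r+1}\le2(x^{2r+3}/n)^{1/(4r+6)}$. Taking the constant in the sample size condition large enough, we may assume that
\begin{equation}\label{small}
C_2\eps\le\min\Big\{\frac{c_2}4,\frac{C_3}2,\frac1{4L}\Big\}\,h^{r+1}.
\end{equation}

\subsection{The Pilot}

For $v\in\mathbb R^{p+1}$ write $v'=(v_1,\dots,v_p)$. We first show that
\begin{equation}\label{compat}
v^\top Gv\ge c\,\|v_S\|_1^2/s\qquad\text{whenever }\|v'\|_1\le5\|v_S\|_1 .
\end{equation}
Bound the second moment of $v^\top X(t)$ below by its conditional variance given $Z$. Lemma~\ref{l:resp} and the inequality $\E\int_0^{T-1}\lambda_k\,du\ge\pi_k$ give
\[
v^\top Gv\ge\sum_{k=1}^p\E\int_0^T\!\!\int_0^t(H(t-u)v')_k^2\,\lambda_k(u)\,du\,dt\ge\frac1L\sum_{k\in S}\int_0^1(H(t)v')_k^2\,dt .
\]
By the same lemma, for $0<t\le c$,
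\[
\sum_{k\in S}|(H(t)v')_k|\ge\frac{t^r}L\|v_S\|_1-Ct^{r+1}\|v'\|_1\ge\frac{t^r}{2L}\|v_S\|_1 .
\]
The Cauchy--Schwarz inequality now gives \eqref{compat}.

Next we prove that, for suitable $C_0$, $c_1\le1$ and $C_1$,
\begin{equation}\label{pilot}
\|\tilde\theta-\theta\|_1\le C_1\bar s\eps .
\end{equation}
If $s\eps>c_1$, then $\tilde\theta=0$ and $\bar s\eps\ge c_1$, so any $C_1\ge L/c_1$ works. Suppose that $s\eps\le c_1$, so that $\bar s=s$. Put $v=\tilde\theta-\theta$ and $\|v\|_V^2=v^\top Vv$. We have $1\le V_{00}\le L$, $0\le V_{0l}\le C$ and $|(Vv)_0|\le V_{00}^{1/2}\|v\|_V$. Therefore
\begin{equation}\label{intercept}
\|v\|_1\le C(\|v\|_V+\|v'\|_1).
\end{equation}
For $C_0$ large enough this gives $|(b-V\theta)^\top v|\le\frac\gamma2(\|v\|_V+\|v'\|_1)$. Comparing the objective at $\tilde\theta$ and at $\theta$ yields
\[
\tfrac12\|v\|_V^2\le\tfrac\gamma2(\|v\|_V+\|v'\|_1)+\gamma(2\|v_S\|_1-\|v'\|_1).
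\]
Since $2\gamma\|v\|_V\le\|v\|_V^2+\gamma^2$, we obtain
\[
\|v\|_V^2+2\gamma\|v'\|_1\le\gamma^2+8\gamma\|v_S\|_1 .
\]
If $\|v_S\|_1\le\gamma$, this and \eqref{intercept} give $\|v\|_1\le C\gamma$. Otherwise $\|v'\|_1\le5\|v_S\|_1$ and $\|v\|_V^2\le9\gamma\|v_S\|_1$, so $\|v\|_1\le C\|v_S\|_1$ by \eqref{intercept}. By \eqref{compat},
\[
9\gamma\|v_S\|_1\ge v^\top Gv-C_2\eps\|v\|_1^2\ge(c/s-C\eps)\|v_S\|_1^2 .
\]
For $c_1$ small enough, this implies $\|v_S\|_1\le Cs\gamma$. This proves \eqref{pilot}.

\subsection{The Screening Step}

Put $u=\theta-\underline\theta$. By \eqref{pilot}, $0\le u_l\le\min\{\theta_l,2C_1\bar s\eps\}$ for every $l$. Hence
\[
\|u\|_1\le\min\{L,\,2C_1(s+1)\bar s\eps\}\le C\bar s^2\eps .
\]
The support of $\underline\theta$ lies in $S\cup\{0\}$, and it is empty unless $s=\bar s$. By \eqref{small}, $S\subseteq\K_0$ and every $k\in\K_0$ has $\pi_k\ge1/(4L)$.

Fix $k\in\K_0$. The objective in \eqref{lp} equals
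\[
\sum_{l=0}^p\Gamma^{(1)}_{kl}(1,\beta)u_l+\Pp_1\int W_{k,1,\beta}\,dM_e .
\]
Since $u\ge0$, it is at least $c_2u_k-(L+1)C_2\eps$ at every feasible $\beta$. The true vector $\beta_k$ is feasible by Lemmas~\ref{l:cross} and~\ref{l:conc} and \eqref{small}. Evaluating the objective there gives the upper bound in
\begin{equation}\label{sandwich}
c_2u_k-(L+1)C_2\eps\ \le\ \sigma_k\ \le\ \sum_{l=0}^p\Gamma^*_{kl}(1)u_l+(L+1)C_2\eps .
\end{equation}

The matrix $\Gamma^*(1)$ is nonnegative and has bounded column sums, so $\sum_k\sum_l\Gamma^*_{kl}(1)u_l\le C\bar s^2\eps$. By the upper bound in \eqref{sandwich}, at most $C\bar s^2$ indices pass the threshold of Step 2. If $k\in S\setminus\K$, then $\theta_k=u_k$, and the lower bound gives $\theta_k\le3(L+1)C_2\eps/c_2$. We have shown that
\begin{equation}\label{screen}
|\K|\le C\bar s^2,\qquad \theta_k\le C\eps\ \text{ for }k\notin\K,\qquad\pi_k\ge\frac1{4L}\ \text{ for }k\in\K .
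\end{equation}

\subsection{The Refitting Step}

Let $k\in\K$. By Lemmas~\ref{l:cross} and~\ref{l:conc} and \eqref{small}, $\beta_k$ satisfies \eqref{feas}, so $\hat\beta_k$ exists. The averages over the two halves differ by at most $2C_2h\eps$. Therefore
\[
\Gamma^{(2)}_{kk}(h,\hat\beta_k)\ge\tfrac12c_2h^{r+1},\qquad\max_{l\ne k}|\Gamma^{(2)}_{kl}(h,\hat\beta_k)|\le2C_3h^{r+2}.
\]
Put $\zeta_k=\Pp_2\int W_{k,h,\hat\beta_k}\,dM_e$. The definition of $\check\theta_k$ gives
\[
\Gamma^{(2)}_{kk}(h,\hat\beta_k)\,(\check\theta_k-\theta_k)=\sum_{l\ne k}\Gamma^{(2)}_{kl}(h,\hat\beta_k)(\theta_l-\tilde\theta_l)+\zeta_k .
\]
Together with \eqref{pilot}, this yields
\begin{equation}\label{err}
|\check\theta_k-\theta_k|\le C\bar s\eps h+Ch^{-r-1}|\zeta_k| .
\end{equation}

To bound $\zeta_k$, condition only on the first half of the sample, at a realization for which \eqref{screen} holds and the $\hat\beta_k$ exist. This fixes $\K$ and the $\hat\beta_k$. Put $z=\log(8|\K|/\delta)$, so that $z\le Cy$. Write $W_{k,h,\hat\beta_k}=I-A$, where $I$ is the indicator in \eqref{weight}.

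The variable $\sup_tA(t)/h$ is sub-exponential, and $y^3\le n$. By \eqref{gss}, $|\Pp_2\int A\,dM_e|\le Ch\sqrt{y/n}$ except with probability $2\exp(-z)$.

For the indicator, put $a=\sqrt{y/(nh)}$, which is at most one by \eqref{hrange}. The exponential supermartingale of a counting process gives
\[
\E\exp\Big(\pm a\int I\,dN_e-(\exp(\pm a)-1)\int I\lambda_e\,dt\Big)\le1 .
\]
Multiply over the paths of the second half, apply Markov's inequality and use $\exp(\pm a)-1\mp a\le a^2$. Except with probability $2\exp(-z)$,
\[
\Big|\Pp_2\int I\,dM_e\Big|\le ah\,\Pp_2\sup_t\lambda_e(t)+\frac{Cz}{na}.
\]

The exceptional probabilities sum to at most $\delta/2$ over $k\in\K$. Intersecting with the event of Lemma~\ref{l:conc}, we find that with probability at least $1-\delta$,
\[
\max_{k\in\K}|\zeta_k|\le C\sqrt{hy/n}=C\bar s\eps h^{r+2}.
\]
The equality is the definition of $h$. By \eqref{err}, there is a constant $C_4$ with $|\check\theta_k-\theta_k|\le C_4\bar s\eps h$ on $\K$. Hence $0\le\theta_k-\hat\theta_k\le2C_4\bar s\eps h$ on $\K$. Off $\K$ we have $0\le\theta_k-\hat\theta_k\le C\eps$ by \eqref{screen}. Both claims follow. \qed

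\section{Proof of Theorem~\ref{thm:lower}}

Here $x=\log(2p)$ and $y=\log(2\bar s)$. We take $T=2$ and no covariates. Kernels are specified on $(0,2]$ only. Each has mass at most one there and is completed to a density by a constant on $(2,3]$. Let
\[
\psi(t)=2^{-r-2}t^r\le\tfrac14\quad(0<t\le2),\qquad a=c_0\eps,
\]
where $c_0\le1/8$ is a small constant. Conversion has baseline one and no outgoing edges. Unless stated otherwise, kernels equal $\psi$, and the other types are firm-initiated Poisson processes of rate one.

We use Fano's inequality in the following form. For any laws $Q_1,\dots,Q_d$ and $Q_*$, every test among $Q_1,\dots,Q_d$ has average error at least $1-(\max_i\mathrm{KL}(Q_i\|Q_*)+\log2)/\log d$. It suffices to prove the theorem separately with $\eps$ and with $\bar s\eps h$ in place of $\rho_{1/2}$.

\subsection{The Bound of Order $\eps$}

For $k=2,\dots,p$, let conversion have intensity $1+aX_k$. The divergence of $n$ paths from the model with intensity $1$ is at most $na^2\E\int X_k^2\,dt\le c_0^2x$. Since $p\ge5$, every test for $k$ has average error at least $1/4$. An estimate with error below $a/2$ determines $k$. So does a selection that contains no false edge and all edges of size $a$. This proves the bound of order $\eps$.

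\subsection{A Network with Hubs}

Let $m=\lfloor\bar s/2\rfloor$. If $m$ is bounded by a constant, then $\bar s\eps h\le C\eps$ and we are done. We may thus assume that $m$ is large. Below, $o(1)$ refers to $m\to\infty$, uniformly in the other parameters; note that $n\ge m^2$ and $p\ge m^3$. Put
\[
d=\lfloor m^{1/(2r+3)}\rfloor,\qquad g=\lceil mp^{1/12}\rceil,\qquad w=\Big(\frac{\log d}{xm^2}\Big)^{\frac1{2r+3}},\qquad\Delta=maw .
\]
Then $\Delta\ge c\bar s\eps h$, $2ma\le c_0$ and $1/n\le w^{2r+3}\le1$. We also have
\begin{equation}\label{par}
n\Delta^2w^{2r+1}=c_0^2\log d,\qquad\Delta^{2r+3}\le\frac{\log d}n,\qquad d\Delta\le1,\qquad a^2\le w^{2r+1}.
\end{equation}
The first relation is the definition of $w$. The second follows from it and $ma\le1$, and the third from $m\log d\le n$. The last holds because $x^{2r+3}\le n$ gives $a^2\le n^{-(2r+2)/(2r+3)}\le w^{2r+2}$.

The network has $d$ hubs, which are firm-initiated Poisson processes $N_1^\sharp,\dots,N_d^\sharp$ of rate one. Each hub has its own family of $mg$ customer-initiated types, arranged in $m$ groups of size $g$. A family member has baseline one. Its only parent is its hub, with coefficient one and kernel $\one_{(0,w]}$. This uses $1+d+dmg\le Cp^{31/36}\le p$ types.

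The kernel from a hub to conversion is
\[
\psi^\sharp(t)=\frac1w\int_0^w\psi(t-u)\,du+\psi(t)\one\{t\le w\}.
\]
It satisfies $2^{-r-1}\psi\le\psi^\sharp\le2\psi$ on $(0,2]$. For the lower bound when $t>w$, restrict the integral to $u\le w/2$. Write $X_i^\sharp$ for the input generated by hub $i$ through $\psi^\sharp$.

A hypothesis $(i,J)$ consists of a hub $i$ and a set $J$ that contains one member of each group in its family. Under this hypothesis conversion has intensity
\begin{equation}\label{hyp}
1+a\sum_{l\in J}X_l(t)+\Delta\sum_{i'\ne i}X_{i'}^\sharp(t).
\end{equation}
There are at most $m+d\le s$ parents, each has $\pi_k\ge1/2$, and $\|\theta\|_1\le3$. The model therefore belongs to $\mathcal P(s)$. Let $P_{i,J}$ be the law of one path, and let $\bar P_i$ be the average of $P_{i,J}^{\otimes n}$ over uniform $J$.

Hub $i$ has coefficient zero and all other hubs have coefficient $\Delta$. An estimate with error below $\Delta/2$ determines $i$. So does a selection that contains no false edge and all edges of size $\Delta$. It remains to show that every test among $\bar P_1,\dots,\bar P_d$ has average error at least $1/4$.

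We will need a tail bound. Let $U$ denote the hub processes of a path. Given $U$, the count $\sum_{l\in J}N_l(2)$ is Poisson with mean at most $(2ma+\Delta N_i^\sharp(2))/a$. This mean is at most $1/(4a)$ when $\Delta N_i^\sharp(2)\le1/8$. Chernoff's bound gives
\begin{equation}\label{tail}
\Pp\Big(\Delta N_i^\sharp(2)>\tfrac18\ \text{ or }\ a\sum_{l\in J}N_l(2)>1\Big)\le C\exp\Big(-\frac1{8\Delta}\Big)+\exp\Big(-\frac1{2a}\Big)\le n^{-4}.
\end{equation}
The last step holds for large $m$ because $a$ and $\Delta$ are bounded by negative powers of $n$.

\subsection{The Weak Parents Behave as if Unobserved}

Let $Q_i$ be the law of one path when $J$ in \eqref{hyp} is replaced by $m$ additional, unobserved members of family $i$. We show that
\begin{equation}\label{tv}
\mathrm{TV}(\bar P_i,Q_i^{\otimes n})=o(1).
\end{equation}

In both laws, replace $a\sum_{l\in J}X_l$ by $\phi=\min\{1,a\sum_{l\in J}X_l\}$. By \eqref{tail}, this changes each law of $n$ paths by at most $n^{-3}$ in total variation. We keep the same notation for the capped laws in this subsection. Put
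\[
f=\phi-\E[\phi\mid U],\qquad\lambda^\circ=1+\E[\phi\mid U]+\Delta\sum_{i'\ne i}X^\sharp_{i'} .
\]
Let $P^\circ$ be the law under which, given all other types, the set $Y$ of conversion times is Poisson with intensity $\lambda^\circ$. Then
\[
\ell_J:=\frac{dP_{i,J}}{dP^\circ}=\exp\Big(-\int f\,dt\Big)\prod_{t\in Y}\Big(1+\frac{f(t)}{\lambda^\circ(t)}\Big)\ge\exp(-2)\,2^{-|Y|}.
\]
The density of $Q_i$ is $\ell=\E^\circ[\ell_J\mid U,Y]$, and it obeys the same lower bound.

Under $P^\circ$ and given $(U,Y)$, the members of family $i$ are i.i.d., and $\ell_J$ is a fixed symmetric function of $m$ of them. If such a function is evaluated on two sets with $j$ common arguments, the covariance is at most $j/m$ times its variance \citep[Theorem 5.1]{hoeffding}. Hence
\begin{equation}\label{aff}
\E^\circ\frac{\ell_J\ell_{J'}}\ell=1+\E^\circ\frac{\mathrm{Cov}^\circ(\ell_J,\ell_{J'}\mid U,Y)}\ell\le1+C\,\frac{|J\cap J'|}m\,\E^\circ\big[2^{|Y|}(\ell_J-1)^2\big].
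\end{equation}

Write $\Lambda=\int\lambda^\circ dt$ and $F=\int f\,dt$. By the Poisson generating functional, the conditional expectation of $2^{|Y|}(\ell_J-1)^2$ given all other types is
\[
\exp(\Lambda)\Big\{\exp\Big(2F+2\int\frac{f^2}{\lambda^\circ}dt\Big)-2\exp(F)+1\Big\}\le C\exp(\Lambda)\int f^2dt .
\]
The inequality uses $|f|\le1\le\lambda^\circ$. Capping does not increase variance, so $\E[f(t)^2\mid U]\le a^2m(2+N_i^\sharp(2))$. Also $\Lambda\le4+\Delta\sum_{i'\ne i}N^\sharp_{i'}(2)$. This bound is independent of hub $i$, and its exponential has bounded mean because $d\Delta\le1$. The right side of \eqref{aff} is thus at most $1+Ca^2|J\cap J'|$, with $C$ not depending on $c_0$.

For independent uniform $J$ and $J'$, the overlap is binomial with parameters $m$ and $1/g$. Therefore
\[
1+\chi^2(\bar P_i\|Q_i^{\otimes n})\le\E\exp\big(Cna^2|J\cap J'|\big)\le\exp\Big(\frac mg(2p)^{Cc_0^2}\Big)=1+o(1),
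\]
provided that $Cc_0^2\le1/24$. This proves \eqref{tv}.

\subsection{The Hub Cannot Be Identified}

We return to the uncapped law $Q_i$. Its unobserved events consist of baseline events, which form a Poisson process of rate $m$, and events triggered by hub $i$. Let $X^{\rm b}$ and $X^{\rm tr}$ be the inputs that they generate through $\psi$. We reveal the baseline events to the test, which can only help it. The conversion intensity is $\lambda_*+f$, where now
\[
\lambda_*=1+aX^{\rm b}+\Delta\sum_{i'=1}^dX^\sharp_{i'},\qquad f=aX^{\rm tr}-\Delta X_i^\sharp .
\]
Let $Q_*$ be the law of the enlarged observation when conversion has intensity $\lambda_*$. It does not depend on $i$. By the choice of $\psi^\sharp$ and $\Delta$,
\begin{gather*}
\E[f(t)\mid U]=-\Delta\int_{[t-w,t)}\psi(t-u)\,dN_i^\sharp(u),\\
\mathrm{Var}(f(t)\mid U)\le a^2mwN_i^\sharp(2)=a\Delta N_i^\sharp(2).
\end{gather*}
The conditional mean is bounded in absolute value by $\Delta w^r$ times a Poisson variable with mean at most $w$.

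Let $f'$ be a copy of $f$ that is conditionally independent of it given the enlarged observation without its conversions. Put $A=\int ff'/\lambda_*\,dt$. Using $\lambda_*\ge1$ and \eqref{par},
\begin{align*}
\E A&\le\int\E\big(\E[f(t)\mid U]\big)^2dt\le C\Delta^2w^{2r+1},\\
\E A^2&\le2\int\E\big(\E[f(t)^2\mid U]\big)^2dt\le C(a^2\Delta^2+\Delta^4w^{4r+1})\le C\Delta^2w^{2r+1}.
\end{align*}

Let $O$ be the event $\{\sup_t|f(t)|\le1\}$, and define $O'$ from $f'$ in the same way. By \eqref{tail}, each fails with probability at most $n^{-4}$. Let $Q_i'$ be the law of the enlarged observation with $f$ replaced by $f\one_O$. This changes the law of $n$ paths by at most $n^{-3}$ in total variation.

The density of $Q_i'$ with respect to $Q_*$ is an average of Poisson likelihood ratios. Its second moment is $\E\exp(A\one_{O\cap O'})$. On $O\cap O'$ we have $|A|\le2$, and $\exp(z)\le1+z+2z^2$ for $|z|\le2$. Consequently,
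\[
\chi^2(Q_i'\|Q_*)\le\E A+2\E A^2+(2n^{-4}\E A^2)^{1/2}\le C\Delta^2w^{2r+1}+Cn^{-2},
\]
again with $C$ not depending on $c_0$. By \eqref{par}, the Kullback--Leibler divergence for $n$ paths is at most $Cc_0^2\log d+o(1)$.

For $c_0$ small and $m$ large, Fano's inequality gives average error at least $3/4$ for every test among the laws $(Q_i')^{\otimes n}$. By the truncation bound and \eqref{tv}, every test among the $\bar P_i$ has average error at least $3/4-o(1)\ge1/4$. \qed

\section{Proof of Corollary~\ref{cor}}

Apply Theorem~\ref{thm:upper} to each target and take a union bound. With probability at least $1-\delta$, every target has $(1-\eta)\theta\le\hat\theta\le\theta$ coordinatewise. This gives exact recovery.

Fix a path $D$ and define a backward Markov chain on its events. From a customer-initiated event $i$, the chain moves to an earlier event $i'$ with probability
\[
P_i(i')=\frac{\alpha_{e_{i'}e_i}\psi_{e_{i'}e_i}(t_i-t_{i'})}{\lambda_{e_i}(t_i\mid D)},
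\]
and it stops with probability $\mu_{e_i}/\lambda_{e_i}(t_i\mid D)$. It also stops at firm-initiated events. The direct removal effect is the probability that the first step from $i^\star$ lands in $R$.

Let $u_i$ be the probability that event $i$ ends up in $R^\diamond$. Then $u_i=1$ on $R$, and $u_i=0$ at the other firm-initiated events. At the other customer-initiated events, linearity of \eqref{model} gives $u_i=\sum_{i'}P_i(i')u_{i'}$. These are the equations for the probability of visiting $R$. The total removal effect $\sum_{i'}P_{i^\star}(i')u_{i'}$ is therefore the probability that the chain started at $i^\star$ visits $R$. This is a probabilistic reading of the backpropagation algorithm of \citet{tao}.

Under the estimated parameters, each numerator is at least $1-\eta$ times its true value, and each denominator is positive and at most its true value. The estimated and true transition laws thus differ by at most $\eta$ in total variation. This proves the first bound. The true chain makes at most $\mathrm{depth}(D)$ random transitions, so coupling the two chains step by step proves the second. \qed

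\end{document}
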